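# How many prototypes is a relevance matrix worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized matrix learning vector quantization (GMLVQ) equips a nearest prototype classifier with a full matrix of relevances. We determine how many prototypes this matrix can save when errors are measured under the uniform distribution on a cube in $\mathbb R^N$. For fixed $N\ge2$ and any fixed positive error below $1/4$, a network with one global diagonal metric needs $\Theta(P^{(N+1)/2})$ prototypes, in the worst case, to approximate a GMLVQ network with $P$ prototypes. The upper bound is attained by the Euclidean metric. The lower bound allows arbitrary prototype locations and relevances, and it covers all block diagonal matrices with at least two blocks. In high dimensions the gap is exponential: for fixed $\varepsilon$, there is a GMLVQ network of size polynomial in $N$ which no such network with fewer than $2^N$ prototypes approximates to error $1/2-\varepsilon$. In contrast, local diagonal metrics with unbounded prototypes approximate every GMLVQ network arbitrarily well without any increase in size.

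**Keywords:** learning vector quantization, metric adaptation, approximation, lower bounds, Voronoi diagrams

## 1 Introduction

Learning vector quantization (LVQ) assigns a data point to the class of its closest prototype. The number of prototypes governs the cost of the classifier, its generalization bounds [4], and the ease with which it can be inspected. Generalized LVQ [11] uses the Euclidean metric. Its relevance variant GRLVQ [8] adapts a diagonal metric, and the GMLVQ scheme of Schneider, Biehl and Hammer [12] adapts a full matrix.

Two questions are left open in [12]. First, the greater power of a full matrix is supported there by experiments, but it is not quantified. Every global metric gives piecewise linear decision boundaries, so a few more prototypes might achieve the same effect. Second, a full matrix has quadratic cost in the dimension, and [12] suggests structural restrictions, among them a block structure, as a remedy. One would like to know what such a restriction can cost.

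The closest earlier work concerns exact representation by Euclidean prototypes. Heath and Kasif [9] and Salzberg et al. [10] asked how many prototypes reproduce a given geometric concept. Bishop [3] proved that $O(n^{5/2})$ suffice for a planar subdivision with $n$ vertices, and planar mesh generation supplies examples with quadratic growth [2]. For Boolean functions, exponential lower bounds are known [5, 7]. For real prototypes, these rest on viewing the classifier as a comparison of minima of affine functions. They therefore apply to GMLVQ as well and cannot separate one metric from another. Indeed, a single constant feature lets Euclidean prototypes realize every such comparison [5]. We are not aware of an earlier superpolynomial separation between diagonal and full metrics.

Here we answer both questions, for diagonal and block diagonal metrics, under the uniform distribution on a cube. For fixed dimension $N\ge2$ and fixed positive error below $1/4$, replacing the full matrix raises the worst case number of prototypes from $P$ to $\Theta(P^{(N+1)/2})$. The bounds are explicit in $N$ and give an exponential separation when $P$ is a suitable polynomial in $N$.

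The lower bound rests on a property of all networks with a global metric. The class does not change when an input moves towards its winning prototype. We show that the direction of this move varies slowly, on average, along the least relevant direction of the metric, however many prototypes there are. A network whose least relevant direction is wrong can therefore follow a rapidly changing pattern only where it has a prototype nearby.

## 2 Review of matrix LVQ

Let $N\ge2$. A network with a global metric consists of labeled prototypes $w_i\in\mathbb R^N$ and a positive semidefinite matrix $\Lambda\neq0$. It maps $\xi$ to the label of the prototype minimizing

$$d^\Lambda(w_i,\xi)=(\xi-w_i)^T\Lambda(\xi-w_i). \tag{1}$$

Ties go to the smallest index. We delete every prototype whose distance function repeats an earlier one, so ties occur only on a null set. Rescaling $\Lambda$ does not affect the classifier, and we ignore the usual normalization of the trace.

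The receptive field of $w_i$ is the closed set on which $w_i$ attains the minimum. It is convex and contains $w_i$. All lengths and angles below are Euclidean.

Inputs are uniform on $I=[-1/2,1/2]^N$, and we write

$$\operatorname{err}(g,f)=\operatorname{vol}\{\xi\in I: g(\xi)\ne f(\xi)\}.$$

For labels $\pm1$ this equals $(1-\int_I fg)/2$.

Let $u$ be a unit vector. We call a positive semidefinite matrix *misaligned with $u$* if its smallest eigenvalue has a unit eigenvector $e$ such that

$$(e\cdot u)^2\le 1-1/N. \tag{2}$$

The identity is misaligned with every $u$, and so is every matrix of rank at most $N-2$. For $u=(1,\dots,1)/\sqrt N$, every block diagonal matrix with at least two blocks is misaligned, however the features are grouped. Indeed, $e$ can be chosen with support in one block, and (2) follows from the Cauchy–Schwarz inequality. This includes all diagonal matrices.

## 3 The layered networks

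Fix a unit vector $u$ and $0<\varepsilon<1/4$. For a large absolute constant $C_0\ge100$, put

$$L=\lceil C_0N/\varepsilon\rceil,\qquad \delta=N/L,\qquad n=L^2.$$

Constants hidden in $O(\delta)$ are absolute and do not depend on $C_0$. Assume $P\ge4L^{32}$ and set $k=\lfloor\sqrt P/L^{12}\rfloor\ge L^4$. We use the lengths

$$\omega=L^{-3},\qquad \ell=1/k,\qquad a=\ell L^{-8},\qquad b=aL^{-3},\qquad \beta=a/(2k). \tag{3}$$

Two auxiliary facts are proved in the appendix.

**Lemma 1.** *Let $W$ be a convex body and $\nu$ a unit vector. Let $\sigma$ be the largest volume of a section of $W$ orthogonal to $\nu$. If a bounded function $\varphi$ has a primitive with values in an interval of length $p$, then*

$$\Big|\int_W\varphi(\nu\cdot\xi)\,d\xi\Big|\le p\,\sigma\le \frac{pN\operatorname{vol}(W)}{\operatorname{width}_\nu(W)}. \tag{4}$$

*In particular, if $E\subset\mathbb R$ has period $p$ and density $\theta$, then $\nu\cdot\xi\in E$ on at most a fraction $\theta+Np/h$ of any cube of side $h$.*

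**Lemma 2.** *Let $v$ be a unit vector in a subspace $V\subset\mathbb R^N$. There are unit vectors $y_0,\dots,y_{n-1}\in V$, all with $|y_j\cdot v|\ge1/L$, such that for every unit vector $y\in V$ only a fraction $O(\delta)$ of the indices satisfy $|y_j\cdot y|\le2/L$.*

### The pattern

Choose orthonormal vectors $u,u',\zeta$. For $N=2$ there is no $\zeta$, and all steps involving it are omitted. Lemma 2 gives a list $z_0,\dots,z_{n-1}$ for $(V,v)=(u^\perp,u')$ and a list $\nu_0,\dots,\nu_{n-1}$ for $(V,v)=(\mathbb R^N,u)$.

*Zone* $m$ is the set where $\lfloor\zeta\cdot\xi/\omega\rfloor=m$. It is assigned the vector $z=z_{m\bmod n}$. For $N=2$ there is a single zone, with $z=u'$.

Within a zone, *layer* $i$ is the set where $\lfloor z\cdot\xi/a\rfloor=i$. It is assigned the vector $\nu=\nu_{\lfloor i/2\rfloor\bmod n}$. A layer is labeled in one of two ways:

- A *striped* layer has the label $(-1)^{\lfloor\nu\cdot\xi/b\rfloor}$, which is constant on *stripes* of width $b$.
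- A *laminated* layer has the label $(-1)^{\lfloor z\cdot\xi/\beta\rfloor}$, which is constant on each of its $2k$ *sheets*.

Let $F_1$ be the labeling in which even layers are striped and odd layers are laminated. Let $F_2$ be the labeling in which all layers are striped.

We divide $I$ into $k^N$ *boxes* of side $\ell$. A box which is not contained in one zone lies within distance $\sqrt N\ell$ of a zone boundary. By Lemma 1, such boxes have total volume $O(\delta)$.

### Realization by GMLVQ

Put $K=P^2$ and

$$\Lambda=uu^T+Ku'u'^T+K^2(\mathrm{Id}-uu^T-u'u'^T). \tag{5}$$

For a unit vector $y$ let $q(y)=y^T\Lambda^{-1}y$. The projection of a point $p$ onto the hyperplane $y\cdot\xi=\mu$, in the metric $\Lambda$, is $p'=p+(\mu-y\cdot p)\Lambda^{-1}y/q(y)$. Expanding (1) gives

$$d^\Lambda(p',\xi)=d^\Lambda(p,\xi)+\frac{(y\cdot\xi-\mu)^2-(y\cdot\xi-y\cdot p)^2}{q(y)}. \tag{6}$$

The *height* of a sheet is the midvalue of $z\cdot\xi$ on it. A striped layer $i$ has two heights, $ia+\beta/2$ and $(i+1)a-\beta/2$. Every sheet meeting $I$ receives one prototype, and every stripe meeting $I$ receives two, one for each height. They carry the label of their sheet or stripe. They are obtained from the origin by projecting successively onto

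1. the central hyperplane of the zone;
2. the hyperplane on which $z\cdot\xi$ equals the height;
3. for a stripe, its central hyperplane orthogonal to $\nu$.

At most $2\sqrt NL^3$ zones meet $I$. Each has at most $2\sqrt NkL^8$ relevant layers, with at most $4\sqrt NkL^{11}$ prototypes per layer. The total is at most $L^{24}k^2\le P$. Denote the resulting networks by $f_1$ and $f_2$. We claim that

$$\operatorname{err}(f_j,F_j)=O(\delta),\qquad j=1,2. \tag{7}$$

By Lemma 2,

$$q(\zeta)=K^{-2},\qquad L^{-2}K^{-1}\le q(z)\le K^{-1},\qquad q(\nu)\ge L^{-2}.$$

All offsets $\mu$ have absolute value at most $\sqrt N$, and $|\Lambda^{-1}z|\le1/K$. Hence the points reached after steps 1 and 2 have norm at most $\sqrt N$ and $3\sqrt NL^2$. For $\xi\in I$, the increments (6) in steps 2 and 3 therefore have absolute value at most $KL^3$ and $L^7$.

Suppose that $\xi\in I$ has distance at least $\omega/L$ from the zone boundaries, and that $z\cdot\xi$ has distance at least $\beta/L$ from $\beta\mathbb Z$. By Lemma 1, applied to $I$ and to the boxes, this excludes volume $O(\delta)$.

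For a wrong zone, the first increment exceeds that for the correct zone by at least $2\omega^2K^2/L>2(KL^3+L^7)$. So the winner belongs to the correct zone. Within this zone, compare a height of a wrong sheet or striped layer with the best height of the one containing $\xi$. Its second increment is larger by at least $2\beta^2K/L>2L^7$. So the winner belongs to the correct sheet or striped layer. Finally, among prototypes of equal height, the third increment is smallest for the stripe containing $\xi$. This proves (7).

## 4 Lower bound on the number of prototypes

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N,P\ge2$, let $0<\varepsilon<1/4$, and let $u$ be a unit vector. There are two-class GMLVQ networks $f_1,f_2$, each with at most $P$ prototypes and a positive definite matrix of condition number at most $P^4$, such that every network $g$ with $M$ prototypes and a global matrix misaligned with $u$ satisfies*

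$$\operatorname{err}(g,f_1)\le\tfrac14-\varepsilon\quad\Longrightarrow\quad M\ge\left(\frac{P}{(CN/\varepsilon)^{32}}\right)^{(N+1)/2}, \tag{8}$$

$$\operatorname{err}(g,f_2)\le\tfrac12-\varepsilon\quad\Longrightarrow\quad M\ge\left(\frac{P}{(CN/\varepsilon)^{32}}\right)^{N/2}. \tag{9}$$

The choice $u=(1,\dots,1)/\sqrt N$ separates full matrices from diagonal and block diagonal ones. If $u$ and $u'$ are coordinate vectors, then (5) is diagonal, so the same bounds separate GRLVQ from Euclidean LVQ. For $P=\lceil4(CN/\varepsilon)^{32}\rceil$, the bound (9) gives $M\ge2^N$.

We choose $C$ so that $4L^{32}\le(CN/\varepsilon)^{32}$. The theorem is then trivial for $P<4L^{32}$. Otherwise we use the networks of Section 3. Since $(k/L^4)^2\ge P/(4L^{32})$, it suffices to prove (8) and (9) with the right-hand sides $(k/L^4)^{N+1}$ and $(k/L^4)^N$.

Let $A$ be the matrix of $g$, let $e$ be as in (2), and let $s(\xi)$ be the location of the winning prototype of $g$. Put $r=L^2\ell$.

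Adding a small multiple of the identity to $A$ and moving the prototypes slightly changes $g$ on an arbitrarily small volume. After rescaling, we may thus assume that $Ae=e$ and that all eigenvalues of $A$ are at least $1$. We may also assume that no prototype equals $c$ or $c\pm2re$ for any box center $c$.

The main tool is the following estimate, proved in the appendix. It does not depend on the number of prototypes, their locations, or the remaining eigenvalues of $A$.

**Lemma 3.** *Let $X$ be uniform in a box, and let $c\in\mathbb R^N$ be any point which is not a prototype. For every $t\in\mathbb R$,*

$$\mathbb E\,\angle\big(s(X)-c,\ s(X+te)-c\big)\le16\sqrt{N|t|/\ell}. \tag{10}$$

Call a box *regular* if it lies in one zone and this zone has $|z\cdot e|\ge L^{-2}$. By (2), the projection of $e$ onto $u^\perp$ has length at least $N^{-1/2}$. By Lemma 2, the zones with $|z\cdot e|<L^{-2}$ form a pattern of period $n\omega=1/L$ and density $O(\delta)$. For $N=2$ there are no such zones. By Lemma 1, the regular boxes cover volume $1-O(\delta)$.

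Let $X$ be uniform in a regular box $Q$ with center $c$, and put $X'=X+te$. We only use shifts with $|t|\le2naL^2=2\ell L^{-4}$. For these, the laws of $X$ and $X'$ differ by $O(\delta)$ in total variation. In particular, $X'\in Q$ with probability $1-O(\delta)$. Moreover, (10) and Markov's inequality give

$$\mathbb P\Big(\angle\big(s(X)-c',\,s(X')-c'\big)>\frac1{2L}\Big)=O(\delta)\qquad\text{for } c'\in\{c,\ c\pm2re\}. \tag{11}$$

Call $\xi$ *near* if $|s(\xi)-\xi|<r$, and *far* otherwise.

### The direction to a distant winner crosses the stripes

We show that, outside a set of volume $O(\delta)$, every far point satisfies

$$|\nu\cdot(s(\xi)-\xi)|\ge|s(\xi)-\xi|/L, \tag{12}$$

where $\nu$ is the vector assigned to its layer.

Take $t$ uniform in $[0,2na/|z\cdot e|]$ and independent of $X$. Given $X$, the value $z\cdot X'$ is uniform in an interval of length $2na$. Thus the index $j=\lfloor z\cdot X'/(2a)\rfloor\bmod n$ is uniform. If $X'\in Q$, the vector assigned to its layer is $\nu_j$.

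Let $y$ be the unit vector along $s(X)-c$. It depends only on $X$, so Lemma 2 gives $|\nu_j\cdot y|>2/L$ with probability $1-O(\delta)$. By (11), the angle between $y$ and $s(X')-c$ is at most $1/(2L)$ with probability $1-O(\delta)$.

If $X'\in Q$ is far, the angle between $s(X')-c$ and $s(X')-X'$ is at most $\arcsin(\sqrt N\ell/(2r))\le1/(2L)$. Together these estimates give (12) at $X'$. The claim follows by passing from $X'$ to $X$ and summing over the regular boxes.

### Stripes require nearby prototypes

Let $F$ be $F_1$ or $F_2$, and let $S\subset I$ be the union of its striped layers. A *piece* is the intersection of a regular box, a striped layer and a receptive field of $g$. Pieces are convex, and $g$ is constant on each up to a null set.

Call a point of a piece a *witness* if it is far, satisfies (12), has a unique winner, and has distance more than $a/L$ from the boundaries of its box and its layer. By Lemma 1 and the preceding step, all far points of $S$ are witnesses, except for volume $O(\delta)$.

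The segment of length $a/L$ from a witness towards its winner stays in the piece. By (12), a piece $W$ containing a witness has width at least $a/L^2$ in direction $\nu$. Hence (4) gives

$$\Big|\int_WFg\Big|\le \frac{bNL^2}{a}\operatorname{vol}(W)=\delta\operatorname{vol}(W).$$

On the rest of $S$ we use $Fg\le1$. This yields

$$\int_SFg\le\operatorname{vol}\{\xi\in S:\xi\text{ is near}\}+O(\delta). \tag{13}$$

The near points have volume at most $M(2r)^N$. If $M\le(k/L^4)^N$, this is at most $(2/L^2)^N\le\delta$. For $F_2$ we have $S=I$, so (7) and (13) give $\operatorname{err}(g,f_2)\ge1/2-O(\delta)$. Since $\delta\le\varepsilon/C_0$, this proves (9) for large $C_0$.

### Nearby prototypes destroy the sheets

For $F_1$ we gain a further factor $k$. The mechanism is familiar from planar meshes [2], where points forced next to a stack of parallel edges must be repeated across the stack.

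Let $T=I\setminus S$ be the laminated part. Lemma 1, applied to the boxes, gives $\operatorname{vol}(T)\le1/2+O(\delta)$. Put

$$U=\{\xi\in T:|s(\xi)-\xi|<11r\}.$$

In a regular box take $t=a/(z\cdot e)$, so that the shift raises the layer index by one. Suppose that $X\in S$ is near, while $X'\in Q\setminus U$. Then $|s(X)-c|\le2r$ and $|s(X')-c|\ge10r$.

The two points $c\pm2re$ subtend an angle of at least $\pi/2$ at $s(X)$, and an angle of at most $2\arcsin(1/5)<1/2$ at $s(X')$. By the triangle inequality for angles, one of the two corresponding angles in (11) exceeds $1/2$. This has probability $O(\delta)$. Passing from $X'$ to $X$ and summing over the boxes, we obtain

$$\operatorname{vol}\{\xi\in S:\xi\text{ is near}\}\le\operatorname{vol}(U)+O(\delta). \tag{14}$$

Within a zone, the function equal to $F_1$ on $T$ and to zero on $S$ has the form $\varphi(z\cdot\xi)$. Each laminated layer has an even number of sheets, so a primitive of $\varphi$ stays in an interval of length $\beta$.

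For each prototype of $g$ and each of the at most $L^4$ zones, apply the first inequality of (4) to the intersection of $I$, the zone, the receptive field, and the ball of radius $11r$ around the prototype. If $M\le(k/L^4)^{N+1}$, then

$$\int_UF_1g\le ML^4\beta(22r)^{N-1}\le Mk^{-2}(L^3/k)^{N-1}\le\delta. \tag{15}$$

Combining (13), (14) and (15) gives

$$\int_IF_1g\le\operatorname{vol}(U)+\operatorname{vol}(T\setminus U)+O(\delta)\le\tfrac12+O(\delta).$$

With (7), we get $\operatorname{err}(g,f_1)\ge1/4-O(\delta)$. For large $C_0$ this proves (8) and completes the proof of Theorem 1.

## 5 Upper bounds

A regular grid of prototypes approximates a GMLVQ network with size $O(P^N)$, for fixed dimension and error. We now reduce the exponent to that of (8).

**Theorem 2.** *Let $N\ge2$ and $0<\varepsilon<1$. Suppose that $I$ is tiled by at most $P$ convex bodies and that the labeling $f$ is constant on the interior of each. Then there is a Euclidean network $g$, with prototypes in $I$ and $\operatorname{err}(g,f)\le\varepsilon$, of size at most*

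$$\big(CN^9P/\varepsilon^5\big)^{(N+1)/2}, \tag{16}$$

*where $C$ is an absolute constant. In particular, this applies to every GMLVQ network with $P$ prototypes and any number of classes.*

The idea is that, at scale $P^{-1/2}$, most of the tiling looks like a stack of almost parallel slabs. Such a stack is represented by a column of prototypes. The columns resemble the propagation paths used in planar mesh generation [3].

### Reduction to slabs

Put $\eta=\varepsilon/3$. By John's theorem [1], each tile $W$ satisfies $c+E\subset W\subset c+NE$ for some point $c$ and some centered ellipsoid $E$. Let $\alpha_1\le\alpha_2\le\dots$ be the semiaxes of $E$.

By the Cauchy–Binet formula, the unit vectors along the two shortest axes have a $2\times2$ minor of absolute value at least $1/N$. Fixing the other $N-2$ coordinates and integrating gives $\operatorname{vol}(W)\le4N^3\alpha_1\alpha_2$. We discard the tiles with $\alpha_2<\alpha:=\sqrt{\eta/(4N^3P)}$. Their total volume is at most $\eta$.

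The *core* of a remaining tile is $c+(1-\eta/N)(W-c)$. Passing to the cores loses volume at most $\eta$. Let $\nu$ be the direction of the shortest axis of $E$. For a core point $\xi$, convexity gives $\xi+(\eta/N)E\subset W$. Thus the interior of $W$ contains the open $(N-1)$-dimensional disc of radius $\rho=\eta\alpha/N$ centered at $\xi$ and orthogonal to $\nu$.

Divide $I$ into cubes of side $h=1/\lceil21\sqrt N/\rho\rceil$ and diameter $D=\sqrt Nh\le\rho/21$. Fix one such cube $Q$ with center $o$, and let $B$ be the ball of radius $20D$ around $o$.

Let $T_1,\dots,T_J$ be the nonempty intersections of cores with $Q$, with corresponding directions $\nu_1,\dots,\nu_J$. Let $S_i$ be the smallest closed slab orthogonal to $\nu_i$ that contains $T_i$. Every hyperplane in $S_i$ meets $T_i$, since $T_i$ is convex. Hence $S_i\cap B$ is covered by the discs around the points of $T_i$, and it lies in the interior of its tile. The sets $S_i\cap B$ are therefore pairwise disjoint.

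Two hyperplanes which meet $Q$ and form an angle $\theta>0$ intersect within distance $D/\sin\theta$ of $o$. So any two slabs have $\sin\theta<1/20$, and we can orient the normals so that $\nu_i\cdot\nu_j\ge0.9$ for all $i,j$. The words *above* and *below* refer to this orientation.

The line through $o$ along one of the normals crosses all slabs inside $B$. Number the slabs in this order. By convexity, $S_j\cap B$ lies strictly above $S_i$ for $j>i$, and strictly below it for $j<i$.

Let $H$ be the upper face of $S_i$ and $H'$ the lower face of $S_{i+1}$. The part of $B$ on or below $H$ is convex, misses $H'$, and contains a point below $H'$. Therefore

$$\text{every point of }B\text{ on or below }H\text{ lies strictly below }H'. \tag{17}$$

The symmetric statement holds with the two faces, and the two directions, exchanged.

### Columns

Take a core point $y\in Q$. List in order the two faces of every slab, together with the hyperplane through $y$ parallel to the faces of its own slab. Starting from $y$, project orthogonally onto the next hyperplane of the list, then onto the next, and so on. Do this both upwards and downwards. The result is a *column* of $2J+1$ points, each labeled by the tile of its slab.

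All these points lie within $2D$ of $o$. To see this, argue by induction in the upward direction. Every step so far has been a nonnegative multiple of a normal. If $p$ is the new point and $\nu$ is the normal of its hyperplane, it follows that $0.9|p-y|\le\nu\cdot(p-y)$. The right-hand side is at most $D$, because the hyperplane meets $Q$. The downward direction is symmetric.

Consider consecutive column points $p\in H$ and $p'\in H'$, with $H$ the lower hyperplane, and let $\xi\in Q$. We claim that $\xi$ is at least as close to $p$ as to $p'$ if it lies on or below $H$, and that the reverse holds if it lies on or above $H'$. Both comparisons are strict if the hyperplanes belong to different slabs.

Within one slab the claim is clear. For different slabs we may assume, by symmetry, that $p'$ is the projection of $p$ onto $H'$. Let $\phi$ be the signed distance to $H'$, positive below it. Then $\phi(p)>0$ and

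$$|\xi-p'|^2-|\xi-p|^2=\phi(p)\big(2\phi(\xi)-\phi(p)\big)=\phi(p)\,\phi(2\xi-p). \tag{18}$$

This is negative if $\xi$ lies on or above $H'$. If $\xi$ lies on or below $H$, then so does $2\xi-p\in B$, and (18) is positive by (17). This proves the claim.

Consequently, for $\xi\in T_i$, the distance to the column points increases strictly when the column leaves $S_i$ in either direction, and it never decreases afterwards. Every closest point of the column thus has the label $f(\xi)$.

### Assembling the network

Divide each cube $Q$ into $m^N$ subcubes, where $m=\lceil2N^{3/2}/\eta\rceil$. Their diameter is at most $\rho'=\eta h/(2N)$. In each subcube containing a core point, start one column from such a point. Retain the column points which lie in $Q$. The retained points, over all cubes, are the prototypes of $g$.

Let $\xi\in Q$ be a core point at distance more than $\rho'$ from the boundary of $Q$. Some column starts within $\rho'$ of $\xi$. Hence the winner lies in the interior of $Q$ and comes from a column of $Q$. Any closer point of that column would have been retained too. So the winner is a closest point of its column, and $g(\xi)=f(\xi)$. The excluded boundary regions have total volume at most $\eta$. Altogether, $\operatorname{err}(g,f)\le3\eta=\varepsilon$.

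It remains to count the prototypes. The cubes meeting a tile $W$ lie in $(W+[-h,h]^N)\cap I$. This set arises from $W$ by extending it along one coordinate at a time within $I$. By convexity, each extension adds volume at most $2h$. Thus the sum of $J$ over all cubes is at most

$$h^{-N}(1+2NPh)\le2\sqrt P\,h^{-N}.$$

The network has at most $6\sqrt P\,(m/h)^N$ prototypes. Since $m/h=O(N^{9/2}\varepsilon^{-5/2}\sqrt P)$, this proves Theorem 2.

### Local relevances

Theorem 1 cannot be extended to networks in which every prototype has its own diagonal metric.

**Proposition 3.** *Let $N\ge2$. Every GMLVQ network with $P$ prototypes can be approximated on $I$, to arbitrarily small error, by $P$ prototypes in $\mathbb R^N$ with individual nonnegative diagonal metrics of trace one.*

After removing the common term $\xi^T\Lambda\xi$, the given network selects the smallest of $P$ distinct affine functions $v_i\cdot\xi+b_i$. By adding a common linear function, we may assume that all first coordinates $v_{i1}$ are nonzero. For small $t>0$ and $j\ge2$, define relevances and prototypes by

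$$\lambda^i_1=\frac{t^2v_{i1}^2}{4(1+tb_i)},\quad w_{i1}=-\frac{2(1+tb_i)}{tv_{i1}},\quad \lambda^i_j=\frac{1-\lambda^i_1}{N-1},\quad w_{ij}=-\frac{t(N-1)v_{ij}}2.$$

Uniformly on $I$,

$$\sum_{j=1}^N\lambda^i_j(\xi_j-w_{ij})^2=1+\frac1{N-1}\sum_{j\ge2}\xi_j^2+t(v_i\cdot\xi+b_i)+O(t^2).$$

At every input without a tie, the two networks therefore agree once $t$ is small. The error tends to zero by dominated convergence. Note that the prototypes tend to infinity as $t\to0$.

## 6 Discussion

Theorems 1 and 2 determine the worst case value of a global relevance matrix for uniformly distributed inputs. For fixed $N\ge2$ and fixed positive error below $1/4$, replacing the matrix by a block diagonal, diagonal or Euclidean metric requires $\Theta(P^{(N+1)/2})$ prototypes. The advantage of full matrices reported in [12] can thus be exponential in the dimension, and its exponent in $P$ cannot exceed $(N+1)/2$. Even a division of the features into two blocks can incur the whole loss.

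The lower bound also bears on interpretation. Every sufficiently small network which approximates $f_1$ or $f_2$ must have a least relevant direction $e$ with $(e\cdot u)^2>1-1/N$. For these tasks, this eigenvector is approximately determined by the classification itself.

These are worst case statements about representation, and we do not claim that gradient training finds the networks of Section 3. Their matrices have condition numbers that grow polynomially with $P$, and the power $32$ has not been optimized. For fixed errors from $1/4$ up to, but excluding, $1/2$, our bounds place the exponent between $N/2$ and $(N+1)/2$. Band matrices, which [12] also suggests, need not be misaligned with $u$, and we leave their worst case cost open.

## Appendix

**Proof of Lemma 1.** Let $V(x)$ be the volume of the section of $W$ at $\nu\cdot\xi=x$. By Brunn's theorem [1], $V^{1/(N-1)}$ is concave on its support, so the sets $\{V>y\}$ are intervals. The integral of $\varphi$ over any interval has absolute value at most $p$. Therefore

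$$\Big|\int\varphi V\Big|=\Big|\int_0^\sigma\int_{\{V>y\}}\varphi(x)\,dx\,dy\Big|\le p\sigma.$$

The body $W$ contains two cones over its largest section whose heights add up to its width. Hence $\operatorname{vol}(W)\ge\sigma\operatorname{width}_\nu(W)/N$, which gives (4). For the last assertion, take $\varphi=\mathbf 1_E-\theta$ and note that a cube of side $h$ has width at least $h$ in every direction. ∎

**Proof of Lemma 2.** Draw the $y_j$ independently and uniformly from the unit sphere of $V$. For each unit vector $y\in V$, the event $|y_j\cdot y|\le2/L$ has probability $O(\sqrt N/L)$.

For a class of sets of VC dimension $d$, the expected maximal deviation between empirical frequencies and probabilities is $O(\sqrt{d/n})$ [13, Theorem 8.3.23]. Slabs in $\mathbb R^N$ have VC dimension $O(N)$, and $n=L^2$. Hence some outcome has frequency $O(\sqrt N/L)=O(\delta)$ simultaneously for all $y$.

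Now replace by $v$ every $y_j$ with $|y_j\cdot v|<1/L$. This alters only a fraction $O(\delta)$ of the list. ∎

**Proof of Lemma 3.** We may assume $t\ne0$. Put $p(\xi)=s(\xi)-c$ and

$$\Psi(\xi)=\tfrac12\Big(d^A(c,\xi)-\min_i d^A(w_i,\xi)\Big),$$

where the $w_i$ are the prototypes of $g$. This is a maximum of affine functions, and $Ap(\xi)$ is a subgradient at $\xi$:

$$\Psi(y)\ge\Psi(\xi)+p(\xi)^TA(y-\xi)\qquad\text{for all }\xi,y. \tag{19}$$

We measure angles by a random hyperplane, as in [6]. Let $\gamma$ be a standard Gaussian vector, fix $\tau>0$, and put

$$v=\tau A^{-1}\gamma,\qquad Z_\gamma=\{y: p(y)\cdot\gamma<0\le p(y+v)\cdot\gamma\}.$$

By (19), the quantity $\tau\,p\cdot\gamma=p^TAv$ is nondecreasing along every line in direction $v$. Thus $Z_\gamma$ meets each such line in a set of length at most $|v|$. The projection of a box along $v$ has $(N-1)$-dimensional volume $\ell^{N-1}\|v\|_1/|v|$. Moreover, $\|v\|_1\le\sqrt N\tau|\gamma|$, because the eigenvalues of $A$ are at least $1$. Consequently, if $Y$ is uniform in any translate of a box and independent of $\gamma$, then

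$$\mathbb P(Y\in Z_\gamma)\le\mathbb E\|v\|_1/\ell\le N\tau/\ell. \tag{20}$$

Now fix $\xi$ and $\xi'=\xi+te$, and let $\theta$ be the angle between $p(\xi)$ and $p(\xi')$. Suppose first that $\Psi(\xi)\le\Psi(\xi')$. If $p(\xi+v)\cdot\gamma<0$, two applications of (19), together with $Ae=e$, give

$$\Psi(\xi')\ge\Psi(\xi)>\Psi(\xi+v)\ge\Psi(\xi')+p(\xi')\cdot(\tau\gamma-te).$$

In that case $p(\xi')\cdot\gamma<(|t|/\tau)\,|p(\xi')|$. Hence the event

$$p(\xi)\cdot\gamma<0\quad\text{and}\quad p(\xi')\cdot\gamma\ge(|t|/\tau)\,|p(\xi')| \tag{21}$$

implies $\xi\in Z_\gamma$.

The event $p(\xi)\cdot\gamma<0\le p(\xi')\cdot\gamma$ has probability $\theta/(2\pi)$, and the standard normal density is less than $0.4$. So (21) has probability at least $\theta/(2\pi)-0.4|t|/\tau$.

If $\Psi(\xi)>\Psi(\xi')$, we exchange the two points. In both cases,

$$\frac{\theta}{2\pi}\le\frac{0.4|t|}{\tau}+\mathbb P(\xi\in Z_\gamma)+\mathbb P(\xi'\in Z_\gamma).$$

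Averaging over $\xi$ in the box and using (20) gives $\mathbb E\,\theta\le2\pi(0.4|t|/\tau+2N\tau/\ell)$. The choice $\tau=\sqrt{|t|\ell/N}$ yields (10). ∎
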